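# A Sharp Threshold for Compact Formulations of the Strengthened Cutset Inequalities in Line Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

The single facility line restoration problem asks for the cheapest installation of spare facilities, each of capacity $b$, that lets a network reroute the traffic of any failed edge. Balakrishnan, Magnanti, Sokol, and Wang tighten its flow formulation by rounding up the cutset capacity constraints. If idle working capacity cannot be used for restoration, a rescaling captures all the rounded inequalities in a linear program of polynomial size. We show that the integrated system, which does use idle capacity, admits no such device, even approximately.

The flow formulation always attains at least $1/b$ of the strengthened cutset bound. For every fixed $b\ge2$ and $0<\varepsilon<1$, we construct networks on which any cost-independent linear formulation attaining $(1+\varepsilon)/b$ of this bound for all nonnegative costs has $2^{\Omega(|N|)}$ inequalities. Here $|N|$ is the number of nodes, and arbitrary auxiliary variables are allowed. Both the factor and the order of the exponent are best possible, and the proof needs no complexity assumption. When $b$ is a fixed prime power, the strengthened cutset bound is nevertheless computable in polynomial time.

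## 1. Motivation

Transmission capacity comes in large modules, so the working links of a telecommunications network are seldom full. A planner who uses the leftover capacity for restoration needs fewer spare facilities, but faces a harder optimization model.

Balakrishnan, Magnanti, Sokol, and Wang [1] document this effect. Their *distinct* system ignores leftover capacity. For that system, their round-up-and-scale-down method produces a small linear program that implies every strengthened cutset capacity inequality. Their *integrated* system uses the leftover capacity, and on their random instances its linear programming gap is about 9%. Arc residual capacity inequalities, which are polynomial in number, remove about half of this gap. Inequalities generated dynamically from exponentially large families bring it below 1%, and the strengthened cutset inequalities account for more than half of that reduction [1, Tables 8.7–8.9].

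These findings suggest looking for an analogue of round-up-and-scale-down for the integrated system. Such a reformulation might use new variables, and it would be useful even if it guaranteed only part of the benefit of rounding.

We show that no small reformulation offers such a guarantee. Specifically, we (i) construct a family of integrated instances, (ii) prove that on these instances every cost-independent formulation of subexponential size has the same worst-case ratio to the strengthened cutset bound as the flow formulation, or a worse one, asymptotically and for each fixed $b$, and (iii) identify two conditions under which the bound can still be computed efficiently.

Section 2 states the question and reviews related work, and Section 3 presents the models. Section 4 states the main theorem. Section 5 constructs the networks and reduces the theorem to a lower bound on nonnegative factorizations, which we prove in Appendix A. Section 6 gives the positive results, and Section 7 concludes.

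## 2. Introduction and literature review

### 2.1. Terminology

An *instance* consists of an undirected graph $G=(N,E)$, a positive integer facility capacity $b$, and an integer demand $d_e\ge0$ on each edge. When edge $e$ fails, the network must send $d_e$ units between its endpoints without using $e$, possibly on several paths. Each surviving edge $u$ offers capacity $by_u+\beta_u$, where $y_u$ is its number of spare facilities and $\beta_u$ is its *idle capacity*. In the distinct system $\beta_u=0$. In the integrated system
$$\beta_u=b\lceil d_u/b\rceil-d_u .$$

A *design* is a vector $y\in\mathbb Z_+^E$ that can restore every single edge failure. A *cutset* is the set $\delta(S)$ of edges with exactly one endpoint in a node set $S$. We write $y(W)=\sum_{u\in W}y_u$.

### 2.2. Problem description

A *formulation* of an instance is a polyhedron $\Pi$, in the variables $y$ and any auxiliary variables $x$, whose projection onto the $y$ variables contains every design. Its *size* is the number of inequalities in its description. Equations and variables are not counted. For costs $c\ge0$ it gives the lower bound
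$$z_\Pi(c)=\inf\{cy:(y,x)\in\Pi\}.$$

The constraints may depend in any way on the graph, the demands, and $b$, and they need not be efficiently computable. They may not depend on $c$. This is the usual model of extended formulations [5, 20]. It covers valid inequalities added a priori and the linear relaxations of mixed integer reformulations.

We ask how large $\Pi$ must be if $z_\Pi(c)$ is to stay within a given factor of the strengthened cutset bound for all $c\ge0$.

### 2.3. Previous contributions

The model and its strengthened cutset inequalities come from Balakrishnan et al. [1]. Their arc residual capacity inequalities specialize those of Magnanti, Mirchandani, and Vachani [13]. Raack, Koster, Orlowski, and Wessäly [15] study cut-based inequalities for more general network design models. Chakrabarty, Chekuri, Khanna, and Korula [8] show that a particular strengthened cut relaxation of capacitated network design can be far from the integer optimum. Our question is different, because in our examples the cut relaxation is exact for the costs we use.

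Yannakakis [20] relates the size of a formulation to nonnegative matrix factorization, and Braun, Fiorini, Pokutta, and Steurer [5] extend this relation to approximate formulations.

The closest predecessor of our theorem is Rothvoss's proof [18] that the matching polytope, which also arises from one round of rounding, has no subexponential formulation. Braun and Pokutta [6] and Sinha [19] extend his result to very accurate approximations. These theorems exhibit no constant-factor loss, since $n^{O(1/\varepsilon)}$ inequalities approximate the matching polytope on $n$ nodes within $1+\varepsilon$. Constant-factor losses are known for constraint satisfaction problems, where the benchmark is an NP-hard optimum (see Kothari, Meka, and Raghavendra [12]).

Results for covering problems might suggest a positive answer to our question. Bienstock and Zuckerberg [4] approximate any fixed-rank Chvátal–Gomory closure of an explicitly listed set covering problem, to any fixed accuracy, with a formulation of polynomial size. Bazzi, Fiorini, Huang, and Svensson [3] approximate the knapsack cover inequalities with quasi-polynomial size.

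Our proof borrows several ideas.

- The random partition into blocks comes from Razborov [17].
- The use of symmetry to hide a forced violation among other violations appears in Raz and Wigderson [16], Rothvoss [18], and Göös, Jain, and Watson [10].
- The comparison of small slacks with one much larger slack is due to Rothvoss [18].
- The information estimate in Claim 1 of the appendix follows Bar-Yossef, Jayram, Kumar, and Sivakumar [2], Braverman and Moitra [7], and Braun and Pokutta [6].

To our knowledge, the construction and the argument that yields the exact threshold $b$ are new.

## 3. Mathematical formulation

### 3.1. Flow and cutset models

The *flow formulation* is the linear relaxation of model SFLR in [1]. It has one flow for each failed edge and has size $O(|E|^2)$. By the max-flow min-cut theorem, its projection consists of the vectors $y\ge0$ satisfying
$$b\,y(W\setminus e)+\beta(W\setminus e)\ge d_e\qquad\text{for all cutsets }W\text{ and }e\in W.\tag{3.1}$$

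Every design also satisfies the *strengthened cutset inequalities*
$$y(W\setminus e)\ge\left\lceil\frac{d_e-\beta(W\setminus e)}{b}\right\rceil\qquad\text{for all cutsets }W\text{ and }e\in W.\tag{3.2}$$

Let $z_{LP}(c)$ and $z_{SC}(c)$ denote the minimum of $cy$ over $y\ge0$ subject to (3.1) and (3.2), respectively. Let $z_{IP}(c)$ be the minimum cost of a design. Then $z_{LP}\le z_{SC}\le z_{IP}$. We call a formulation *$\alpha$-approximate* if $z_\Pi(c)\ge z_{SC}(c)/\alpha$ for all $c\ge0$.

### 3.2. Distinct and integrated systems

In the distinct system, (3.2) coincides with (3.1) for the instance with demands $\lceil d_e/b\rceil$ and unit facilities. Round-up-and-scale-down therefore gives a 1-approximate formulation of size $O(|E|^2)$. For the integrated system we have only the following elementary guarantee.

**Proposition 3.1.** *The flow formulation is $b$-approximate.*

**Proof.** Let $y\ge0$ satisfy (3.1), and let $p=d_e-\beta(W\setminus e)$. If the integer $p$ is positive, then $b\,y(W\setminus e)\ge p\ge\lceil p/b\rceil$. Otherwise (3.2) is trivial. Hence $by$ satisfies (3.2). ■

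## 4. Formulation complexity

Our main result shows that any fixed improvement on Proposition 3.1 requires exponential size.

**Theorem 4.1.** *For all integers $b\ge2$ and $n\ge1$ there is an instance $G_{b,n}$ of the integrated system, on a simple graph with $(3b+4)n-1$ nodes, that has the following property. Let $0<\varepsilon<1$ and $n\ge100b^3/\varepsilon$, and let $\Pi$ be a formulation of $G_{b,n}$ of size less than*
$$\exp\!\left(10^{-16}\,\varepsilon^{10}\,n/b^{22}\right)-1.$$
*Then some cost vector $c\in\{0,1\}^E$ satisfies*
$$z_{IP}(c)=z_{SC}(c)=1,\qquad z_{LP}(c)=\frac1b,\qquad z_\Pi(c)<\frac{1+\varepsilon}{b}.$$

**Proof.** See Section 5.3.

**Corollary 4.2.** *Fix $b\ge2$ and $\alpha\ge1$.*

*(i) If $\alpha\ge b$, every instance has an $\alpha$-approximate formulation of size $O(|E|^2)$.*

*(ii) If $\alpha<b$, the smallest $\alpha$-approximate formulation of $G_{b,n}$ has size $2^{\Theta(|N|)}$.*

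**Proof.** Part (i) is Proposition 3.1. For the lower bound in (ii), apply Theorem 4.1 with an $\varepsilon\in(0,1)$ satisfying $(1+\varepsilon)/b\le1/\alpha$. For the upper bound, list the $O(|E|2^{|N|})$ inequalities (3.2) together with $y\ge0$. ■

The theorem also allows $b$ to grow. Setting $\varepsilon=1/2$ and $n=b^{23}$ gives $|N|=\Theta(b^{24})$ and the following consequence.

**Corollary 4.3.** *There are integrated instances with $b=\Theta(|N|^{1/24})$ on which every $(2b/3)$-approximate formulation has size $2^{\Omega(|N|^{1/24})}$.*

**Remark.** For the cost vector in Theorem 4.1, a single inequality (3.2) closes the whole integrality gap. The difficulty lies in representing all these inequalities before the costs are known. Zero costs are not essential: adding a sufficiently small positive number to every cost preserves both $z_{SC}\ge1$ and $z_\Pi<(1+\varepsilon)/b$.

## 5. Polyhedral results

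### 5.1. The network

The network $G_{b,n}$ contains two nodes $s$ and $t$, a set $X$ of $n$ *sources*, and a set $Z$ of $bn-1$ *outlets*. Let $\nu=|X\cup Z|$.

A *connector* is a path of two edges through a new middle node. Each $v\in X\cup Z$ has one connector to $s$ and one to $t$. Together they form an $s$–$t$ path, which we call the *bypass* of $v$. Each source also has a second connector to $s$. Table 5.1 lists all the edges.

| Edge | Demand | Idle capacity |
|---|---|---|
| $e^*=\{s,t\}$ | $d^*=bn+(b-1)\nu$ | $b\lceil d^*/b\rceil-d^*$ |
| $\{s,a\}$ for $a\in X$ | $b-1$ | $1$ |
| $\{a,t\}$ for $a\in X$ | $b$ | $0$ |
| $\{a,j\}$ for $a\in X,\ j\in Z$ | $b$ | $0$ |
| $\{j,t\}$ for $j\in Z$ | $b-1$ | $1$ |
| each connector edge | $1$ | $b-1$ |

Table 5.1: Edges of $G_{b,n}$

The graph is simple and has $2+3\nu+n=(3b+4)n-1$ nodes. Idle capacity alone restores every edge other than $e^*$:

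- For $\{a,j\}$, the connectors provide one route through $s$ and one through $t$. Their total capacity is $2(b-1)\ge b$.
- For $\{a,t\}$, one route is the connector from $a$ to $t$. Another follows a connector from $a$ to $s$ and then the bypass of an outlet. The total capacity is again $2(b-1)$.
- Each edge $\{s,a\}$ or $\{j,t\}$ has a parallel connector of capacity $b-1$.
- Each connector edge has demand 1 and lies on a cycle of connector edges.

When $e^*$ fails, the bypasses can carry $(b-1)\nu$ units. Each source can receive $b$ further units from $s$, on its direct edge and its second connector. To restore $e^*$, it suffices to forward these units to $t$.

### 5.2. Designs and cutsets

A *star* is a set consisting of one source and $b$ outlets. A *packing* $P$ is a possibly empty family of disjoint stars. We define $y^P$ as follows. For each star of $P$, install one facility on each of the $b$ edges joining its source to its outlets. For each source $a$ in no star, install one facility on $\{a,t\}$. Every source can then forward its $b$ units, so $y^P$ is a design.

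We call a set $T\subseteq X\cup Z$ *short* if
$$|T\cap Z|=b\,|T\cap X|-1.$$
Its *level* is $h(T)=|T\cap X|\ge1$. The set $X\cup Z$ is itself short. If $Q\subseteq Q'$ are both short, then $Q'\setminus Q$ can be partitioned into stars.

For a short set $T$, let $S_T$ consist of $s$, the nodes of $T$, and the middle nodes of all connectors to $s$. Let $W_T=\delta(S_T)\setminus e^*$. Every bypass crosses this cut exactly once. In addition, each source outside $T$ contributes idle capacity $b$, and each outlet in $T$ contributes 1. Therefore
$$\beta(W_T)=(b-1)\nu+b\,(n-h(T))+|T\cap Z|=d^*-1.$$
For this cutset and the failure of $e^*$, constraint (3.1) reads $y(W_T)\ge1/b$, while (3.2) reads
$$y(W_T)\ge1.\tag{5.1}$$

A pair $(P,T)$ is *compatible* if every star of $P$ is either contained in $T$ or disjoint from it. We write $T\setminus P$ for the set of nodes of $T$ that lie in no star of $P$. For a compatible pair this set is short, and the only facilities of $y^P$ in $W_T$ are those joining its sources to $t$. Thus
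$$y^P(W_T)=h(T\setminus P).\tag{5.2}$$

**Proposition 5.1.** *If $T$ is short and $c$ is the incidence vector of $W_T$, then $z_{IP}(c)=z_{SC}(c)=1$ and $z_{LP}(c)=1/b$.*

**Proof.** The two cutset inequalities give the lower bounds. Let $P$ consist of $h(T)-1$ disjoint stars inside $T$. By (5.2), $y^P$ costs 1.

The set $T\setminus P$ contains one source $a$ and $b-1$ outlets. Add a facility from $a$ to each of these outlets, at no cost, and reduce $y_{\{a,t\}}$ to $1/b$. The resulting vector supports all the restoration flows and costs $1/b$. ■

### 5.3. Nonnegative factorizations

To see where the threshold comes from, take $b=3$ and a compatible pair with $h(T\setminus P)=h$. Then $T\setminus P$ contains $3h-1$ outlets, so
$$h-\tfrac13=\tfrac13\sum_{j\in Z}\mathbf 1[j\text{ lies in no star of }P]\cdot\mathbf 1[j\in T].$$
This identity certifies $h\ge1/3$ with only $|Z|$ nonnegative products. The next theorem shows that any larger constant requires exponentially many.

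**Theorem 5.2.** *Let $b\ge2$, $0<\varepsilon<1$, $\theta=(1+\varepsilon)/b$, and $n\ge100b^3/\varepsilon$. Suppose that nonnegative functions $f_1,\dots,f_R$ on packings and $g_1,\dots,g_R$ on short sets satisfy*
$$\sum_{r=1}^R f_r(P)\,g_r(T)=h(T\setminus P)-\theta\tag{5.3}$$
*for all compatible pairs $(P,T)$. Then $\ln R\ge10^{-16}\varepsilon^{10}n/b^{22}$.*

**Proof.** See Appendix A.

The main theorem now follows by the duality argument of [5, 20].

**Proof of Theorem 4.1.** Let $\Pi$ have $k$ inequalities, with slacks $\ell_1,\dots,\ell_k$. Suppose that $y(W_T)\ge\theta$ is valid on $\Pi$ for every short set $T$. Since $\Pi$ is nonempty, linear programming duality gives multipliers $g_1(T),\dots,g_{k+1}(T)\ge0$ such that
$$y(W_T)-\theta=\sum_{r=1}^k g_r(T)\,\ell_r(y,x)+g_{k+1}(T)\qquad\text{for all }(y,x)\in\Pi.$$

For each packing $P$, choose $x^P$ with $(y^P,x^P)\in\Pi$. Set $f_r(P)=\ell_r(y^P,x^P)$ for $r\le k$, and set $f_{k+1}(P)=1$. By (5.2), these functions satisfy (5.3) with $R=k+1$. Theorem 5.2 then contradicts the assumed bound on $k$.

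Hence $y(W_T)<\theta$ at some point of $\Pi$, for some short set $T$. Let $c$ be the incidence vector of $W_T$ and apply Proposition 5.1. ■

**Remark.** The proof uses only the 0–1 designs $y^P$. It therefore also applies to formulations that exclude other designs, for example by bounding the number of facilities on an edge.

## 6. Solution procedures

### 6.1. Bounded demands

One edge of $G_{b,n}$ has a demand that grows with $n$. Some such edge is necessary.

**Proposition 6.1.** *If all demands are at most a positive integer $D$, there is a 1-approximate formulation of size $O(|E|^{D+1})$.*

**Proof.** Call an edge *idle* if its idle capacity is positive. Consider each edge $e$ and each set $F\subseteq E\setminus e$ of idle edges with $\beta(F)<d_e$. Since $|F|<D$, there are at most $|E|^D$ such pairs.

For each pair, require a flow of value $\lceil(d_e-\beta(F))/b\rceil$ between the endpoints of $e$ in $G-e$. Idle edges outside $F$ have unlimited capacity, and every other edge $u$ has capacity $y_u\ge0$. This flow exists exactly when
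$$y(W\setminus e)\ge\lceil(d_e-\beta(F))/b\rceil$$
for every cutset $W\ni e$ such that all idle edges of $W\setminus e$ lie in $F$. Each of these inequalities follows from (3.2). Conversely, taking $F$ to be the set of idle edges of $W\setminus e$ recovers every inequality (3.2) with a positive right-hand side. ■

### 6.2. Exact separation

Nägele, Sudakov, and Zenklusen [14, Theorem 1.1] prove the following. Let $b$ be a prime power, and consider an integer-valued submodular function on a lattice of subsets of a $k$-element set. The function can be minimized over the sets whose cardinality has a prescribed residue modulo $b$ in time $k^{2b+O(1)}$. A short reduction to their theorem shows that Theorem 4.1 applies even when the strengthened cutset bound is tractable.

**Proposition 6.2.** *For every fixed prime power $b$, the inequalities (3.2) can be separated, and $z_{SC}(c)$ can be computed for rational $c\ge0$, in polynomial time.*

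**Proof.** See Appendix A.

Thus, for OC-3 facilities, a polynomial-time cutting plane method can exceed the bound of any polynomial-size formulation by a factor approaching 3.

## 7. Conclusions

We have determined how well small cost-independent linear formulations can approximate the strengthened cutset bound for line restoration. In the distinct system they attain it exactly. In the integrated system with fixed $b\ge2$, their best worst-case factor is exactly $b$, which the flow formulation already achieves. Any smaller factor requires size exponential in the number of nodes. This gives a theoretical reason for generating the strengthened cutset inequalities dynamically, as the algorithm of [1] does.

The result is asymptotic, and we have not optimized its constants. It says nothing about typical networks of practical size, and it does not cover semidefinite formulations. Our networks are dense, and we leave open whether the same threshold holds for sparse or planar networks.

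## A. Proofs

### Proof of Theorem 5.2

Set
$$H=\left\lceil\frac{40b^3}{\varepsilon}\right\rceil,\quad m=n-H,\quad A=\frac{2b-1}{b-1},\quad \kappa=\frac{10b^2}{H^2},\quad \Delta=6H^2\sqrt{\frac{\ln R}{m+1}}.$$
Then $H\le41b^3/\varepsilon\le n/2$, $A>2$, $\kappa<1$, and $\theta<1$. We write $x^+=\max\{x,0\}$.

We will average the factorization down to a short set of level $H$. We then show that, up to small errors, each averaged term grows by a factor of at most $A$ from level 1 to level 2. The function $h-\theta$ grows by a larger factor.

**Averaging.** Fix a short set $V$ of level $H$, and partition $(X\cup Z)\setminus V$ into stars $\sigma_1,\dots,\sigma_m$. Choose the following independently and uniformly at random:

- a permutation $\pi$ of $X\cup Z$ that maps $X$ to $X$;
- labels $o_1,\dots,o_m\in\{1,2\}$;
- bits $\xi_1,\dots,\xi_m\in\{0,1\}$.

Define a packing and a node set by
$$P_{\rm out}=\{\sigma_k:(o_k,\xi_k)\ne(1,1)\},\qquad T_{\rm out}=\bigcup\{\sigma_k:(o_k,\xi_k)=(2,1)\}.\tag{A.1}$$

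From now on, $P$ denotes a packing inside $V$, and $T,Q,Q',Q''$ denote short subsets of $V$. For fixed $(r,\pi,o)$, let
$$\bar f(P)=\mathbb E_\xi\, f_r\big(\pi(P\cup P_{\rm out})\big),\qquad \bar g(T)=\mathbb E_\xi\, g_r\big(\pi(T\cup T_{\rm out})\big),$$
and let
$$u(T)=\bar f(\emptyset)\,\bar g(T).$$
For any quantity $\phi$ depending on $(r,\pi,o)$, write $\langle\phi\rangle=\mathbb E_{\pi,o}\sum_r\phi$.

Given $o$, the packing $P_{\rm out}$ depends only on the bits with label 1, and $T_{\rm out}$ depends only on those with label 2. Hence
$$\bar f(P)\,\bar g(T)=\mathbb E_\xi\Big[f_r\big(\pi(P\cup P_{\rm out})\big)\,g_r\big(\pi(T\cup T_{\rm out})\big)\Big].\tag{A.2}$$
If $(P,T)$ is compatible, so is $(P\cup P_{\rm out},T\cup T_{\rm out})$, and the set of uncovered nodes is still $T\setminus P$. Taking $P=\emptyset$ and using (5.3), we obtain
$$\langle u(T)\rangle=h(T)-\theta.\tag{A.3}$$

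**(1) Claim:** *If $(P,T)$ is compatible and $\sigma\in P$ is disjoint from $T$, then*
$$\big\langle\,|\bar f(P)-\bar f(P-\sigma)|\;\bar g(T)\,\big\rangle+\big\langle\,\bar f(P)\;|\bar g(T)-\bar g(T\cup\sigma)|\,\big\rangle\le\Delta/H.$$

Treat $\sigma$ as an additional outer star $\sigma_0$, with its own independent uniform label $o_0$ and bit $\xi_0$. Let $o'$ and $\xi'$ be the extended vectors. Define $P'_{\rm out}$ and $T'_{\rm out}$ by (A.1), with $k$ ranging from 0 to $m$, and put
$$\hat P=\pi\big((P-\sigma)\cup P'_{\rm out}\big),\qquad \hat T=\pi\big(T\cup T'_{\rm out}\big).$$

This pair is always compatible, and the right-hand side of (5.3) for it always equals $\mu=h(T\setminus P)-\theta\in(0,H)$. We can therefore define a random index $\rho\in\{1,\dots,R\}$ by
$$\Pr[\rho=r\mid\pi,o',\xi']=f_r(\hat P)\,g_r(\hat T)/\mu .$$

We use standard properties of mutual information, measured in nats [9]. The bits are independent given $(\pi,o')$, so
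$$\sum_{k=0}^m I(\xi_k;\rho\mid\pi,o')\le I(\xi';\rho\mid\pi,o')\le\ln R.$$

The terms on the left are equal. To see this, let $\tau$ exchange $\sigma_0$ and $\sigma_k$, mapping source to source and fixing all other nodes. Replacing $\pi$ by $\pi\circ\tau$ and exchanging coordinates $0$ and $k$ of $o'$ and $\xi'$ preserves the distribution and leaves $(\hat P,\hat T)$ unchanged. Consequently
$$I(\xi_0;\rho\mid\pi,o')\le\frac{\ln R}{m+1}.$$

For fixed $(\pi,o')$, let $q_0$ and $q_1$ be the distributions of $\rho$ given $\xi_0=0$ and $\xi_0=1$. Pinsker's inequality, applied to each of them and their average, shows that the mutual information between $\xi_0$ and $\rho$ is at least $\|q_0-q_1\|_1^2/8$. By Jensen's inequality,
$$\mathbb E\,\|q_0-q_1\|_1\le\sqrt{8\ln R/(m+1)}.$$

By (A.2), $\mu q_0(r)=\bar f(P)\bar g(T)$ for either value of $o_0$, while
$$\mu q_1(r)=\begin{cases}\bar f(P-\sigma)\,\bar g(T)&\text{if }o_0=1,\\ \bar f(P)\,\bar g(T\cup\sigma)&\text{if }o_0=2.\end{cases}$$
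The left-hand side of the claim thus equals $2\mu\,\mathbb E\|q_0-q_1\|_1$. The claim follows because $\mu<H$ and $2\sqrt8<6$.

**(2) Claim:** *If $(P,T)$ is compatible, then $\big\langle|\bar f(P)\bar g(T)-u(T\setminus P)|\big\rangle\le\Delta$.*

For $\sigma\in P$, apply Claim 1 to the pair $(P,T\setminus\sigma)$. Whether $\sigma$ lies inside or outside $T$, the triangle inequality gives
$$\big\langle|\bar f(P)\bar g(T)-\bar f(P-\sigma)\bar g(T\setminus\sigma)|\big\rangle\le\Delta/H.$$
Remove the stars of $P$ one at a time in this way. There are fewer than $H$ of them, and the final pair is $(\emptyset,T\setminus P)$. This proves the claim.

We next truncate $u$ at its value on a reference set $T$, by defining
$$u_T(Q)=\min\{u(Q),u(T)\}.$$

**(3) Claim:** *If $Q\subseteq Q'$ and $Q'\setminus Q$ is disjoint from $T$, then $\big\langle|u_T(Q)-u_T(Q')|\big\rangle\le2\Delta$.*

Let $P$ be a partition of $Q'\setminus Q$ into stars. Both $(P,Q')$ and $(P,T)$ are compatible, with $Q'\setminus P=Q$ and $T\setminus P=T$. By Claim 2, it suffices to show that for each $(r,\pi,o)$,
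$$|u_T(Q)-u_T(Q')|\le|\bar f(P)\bar g(Q')-u(Q)|+|\bar f(P)\bar g(T)-u(T)|.\tag{A.4}$$

If $\bar f(\emptyset)=0$, the left-hand side is zero. Otherwise let $\lambda=\bar f(P)/\bar f(\emptyset)$. The two terms on the right are then $|\lambda u(Q')-u(Q)|$ and $|\lambda-1|\,u(T)$.

Consider the number $\min\{\lambda u(Q'),u(T)\}$. It differs from $u_T(Q)$ by at most the first term. It also lies between $u_T(Q')$ and $\lambda u_T(Q')$, so it differs from $u_T(Q')$ by at most the second term. This proves (A.4) and the claim.

The special case $Q=T$, $Q'=V$ gives
$$\big\langle(u(T)-u(V))^+\big\rangle\le2\Delta.\tag{A.5}$$

For $h=1,2$, let $\mathbb E_h$ denote the average over all short subsets of $V$ of level $h$. For $T$ of level 2, define
$$\Lambda(T)=\big(\mathbb E_2\,u_T-A\,\mathbb E_1\,u_T-\kappa\,u(V)\big)^+ .$$

**(4) Claim:** *$\langle\Lambda(T)\rangle\le6\Delta$ for every $T$ of level 2.*

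For $K\subseteq T$ with $|K|\le1$, let $p_h(K)$ be the probability that a uniformly random short set $Q\subseteq V$ of level $h$ has $Q\cap T=K$. These probabilities are positive because $b\ge2$ and $H\ge5$. We first show that
$$p_2(K)\le A\,p_1(K).\tag{A.6}$$

A uniform set of level 2 can be generated by adding a random disjoint star to a uniform set of level 1. Hence $p_2(\emptyset)\le p_1(\emptyset)$. For $K=\{v\}$, write
$$p_h(K)=\Pr[v\in Q]\cdot\Pr[Q\text{ avoids }T\setminus\{v\}\mid v\in Q].$$
The same construction, applied to sets containing $v$, shows that the second factor is no larger at level 2 than at level 1. The first factor is multiplied by 2 if $v$ is a source and by $A$ if $v$ is an outlet. This proves (A.6).

At level 2, each node of $V$ lies in $Q$ with probability at most $2/H$. Each pair of nodes does so with probability at most $4/H^2$, because sources and outlets are sampled independently and without replacement. Since $|T|=2b+1$,
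$$\Pr\big[\,|Q\cap T|\ge2\,\big]\le\frac{4b(2b+1)}{H^2}\le\kappa.\tag{A.7}$$

Now let $Q$ and $Q'$ have levels 1 and 2, with $Q\cap T=Q'\cap T=K$. Their union has at most 3 sources and $3b-2$ outlets. Since $H\ge5$, we can extend it to a short set $Q''$ of level 3 by adding nodes of $V\setminus T$. Both $Q''\setminus Q$ and $Q''\setminus Q'$ avoid $T$, so two applications of Claim 3 give $\langle|u_T(Q)-u_T(Q')|\rangle\le4\Delta$.

Let $a_h(K)$ be the average of $u_T(Q)$ over the sets $Q$ of level $h$ with $Q\cap T=K$. Averaging the last inequality yields
$$\big\langle|a_2(K)-a_1(K)|\big\rangle\le4\Delta.\tag{A.8}$$

Using $0\le u_T\le u(T)$ with (A.6) and (A.7), and summing over $|K|\le1$, we obtain
$$\begin{aligned}\mathbb E_2\,u_T&\le\sum_Kp_2(K)\,a_2(K)+\kappa\,u(T)\\&\le A\,\mathbb E_1\,u_T+\sum_Kp_2(K)\,|a_2(K)-a_1(K)|+\kappa\,u(V)+\kappa\,(u(T)-u(V))^+ .\end{aligned}$$
By (A.5) and (A.8), $\langle\Lambda(T)\rangle\le4\Delta+2\kappa\Delta\le6\Delta$.

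**(5) Claim:** *For each $(r,\pi,o)$,*
$$\mathbb E_2\,u\le A\,\mathbb E_1\,u+2\kappa\,u(V)+\frac1\kappa\,\mathbb E_2\,\Lambda+\mathbb E_2\,(u-u(V))^+ .$$

Let $L$ be the number of short subsets of $V$ of level 2. Select $\lceil\kappa L\rceil$ of them with the largest values of $u$, and let $T$ minimize $\Lambda$ among those selected. Then $\Lambda(T)\le\mathbb E_2\Lambda/\kappa$.

Fewer than $\kappa L$ sets $Q$ of level 2 have $u(Q)>u(T)$. For these sets,
$$u(Q)-u_T(Q)\le u(V)+(u(Q)-u(V))^+,$$
and for all the others $u(Q)=u_T(Q)$. Therefore
$$\mathbb E_2\,u\le\mathbb E_2\,u_T+\kappa\,u(V)+\mathbb E_2\,(u-u(V))^+ .$$
The definition of $\Lambda$ and the inequality $u_T\le u$ give $\mathbb E_2u_T\le A\,\mathbb E_1u+\kappa u(V)+\Lambda(T)$. Combining these bounds proves the claim.

**Completing the proof.** The inequality in Claim 5 no longer involves the selected set $T$, so we can apply $\langle\cdot\rangle$ to it term by term. By (A.3), (A.5), and Claim 4,
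$$2-\theta\le A(1-\theta)+2\kappa H+8\Delta/\kappa .$$
On the other hand,
$$(2-\theta)-A(1-\theta)=\frac{b\theta-1}{b-1}=\frac{\varepsilon}{b-1}>\frac\varepsilon b,\qquad 2\kappa H=\frac{20b^2}{H}\le\frac{\varepsilon}{2b}.$$
It follows that
$$\frac{\varepsilon}{2b}\le\frac{8\Delta}{\kappa}\le\frac{5H^4}{b^2}\sqrt{\frac{\ln R}{m+1}}.$$
Since $m+1\ge n/2$ and $H\le41b^3/\varepsilon$, we conclude that
$$\ln R\ge\frac{\varepsilon^2b^2\,n}{200\,H^8}\ge\frac{\varepsilon^{10}\,n}{200\cdot41^8\,b^{22}}\ge10^{-16}\,\frac{\varepsilon^{10}\,n}{b^{22}}.\qquad\blacksquare$$

### Proof of Proposition 6.2

Let $y\ge0$ be rational. We treat each failed edge $e=\{s,t\}$ separately, working in $G-e$ with capacities $w=by+\beta$. For a node set $S$ containing $s$ but not $t$, let $\mathrm{res}(S)\in\{0,\dots,b-1\}$ be the residue of $\beta(\delta(S))-d_e$ modulo $b$. After multiplication by $b$, inequality (3.2) becomes
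$$w(\delta(S))\ge d_e+\mathrm{res}(S).\tag{A.9}$$

Compute a maximum $s$–$t$ flow. If its value is less than $d_e$, a minimum cut violates (A.9). Otherwise, orient each edge in the direction of its net flow, orienting unused edges arbitrarily. The arcs leaving any $S$ then have total capacity at least $d_e$. If $S$ violates (A.9), the arcs entering it have total capacity less than $b-1$. Hence fewer than $b$ idle edges enter $S$.

Enumerate all sets $F$ of fewer than $b$ idle edges. For each $F$, consider the sets $S$ that contain $s$, omit $t$, and are entered by exactly the idle edges in $F$. These conditions fix the sides of $s$, $t$, and the endpoints of $F$. They also require $j\in S\Rightarrow i\in S$ for every other idle arc $(i,j)$. They therefore define a lattice, unless they are inconsistent. On this lattice,
$$\beta(\delta(S))=\sum_{v\in S}\gamma_v+2\beta(F),$$
where $\gamma_v$ is the idle capacity leaving $v$ minus the idle capacity entering $v$.

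Replace each node $v$ by between 1 and $b$ copies, their number congruent to $\gamma_v$ modulo $b$, and require the copies to be chosen together. Prescribing $\mathrm{res}(S)$ now amounts to prescribing a cardinality modulo $b$. For each residue, scale $w$ to integers and minimize the submodular function $w(\delta(S))$ by the theorem of [14]. If any set in the lattice violates (A.9), so does one of these minimizers.

For fixed $b$, this procedure runs in polynomial time. The equivalence of separation and optimization [11] then gives $z_{SC}(c)$ in polynomial time. ■
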